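\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\oo}{\mathcal{O}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\Bb}{\bar B}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\smallskip\noindent\textbf{Proof of #1.}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Minimax Regret of Kernelized Bandits\\ for Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
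\maketitle

\begin{abstract}
A network of $N$ agents seeks the maximum of the average of $N$ unknown functions of bounded norm in a reproducing kernel Hilbert space (RKHS). Each agent observes noisy values of its own function and talks only to its neighbors. Rai and Mou bounded the regret per agent after $T$ rounds by $\oo^*(N^2\sqrt T(B\sqrt{\gamma_T}+\gamma_T))$ and left open a lower bound that reflects the network. We show that, for every connected graph and every non-constant H\"older continuous kernel, the minimax regret is $\sqrt{T\gamma_{NT}/N}$ plus the mean distance between agents (truncated at $T$), up to logarithmic factors. An extension removes all logarithmic slack for the standard kernels. On a graph of diameter $D_\G$, the minimax regret of the worst agent is $\Theta(\sqrt{T\Gamma(NT)/N}+\min\{D_\G,T\})$, where $\Gamma(n)$ is $n^{d/(2\nu+d)}$ for every Mat\'ern kernel, $(\log n/\log\log n)^d$ for the squared exponential kernel, and $(\log n)^d$ for the rational quadratic kernel. The case $N=1$ closes the $\sqrt{\log T}$ gaps that Ma and Scarlett recently left for these kernels.
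\end{abstract}

\section{Introduction}

In distributed optimization, a global objective is the average of local functions held by different agents. Rai and Mou \cite{RM} introduced a version in which the local functions are unknown, non-convex and unrelated to one another, and can be reached only through noisy evaluations. The only structure is a bound $B$ on their RKHS norms. Their main theorem states that the MA-IGP-UCB algorithm has, with high probability, regret per agent
\begin{equation}\label{eq:RM}
\oo^*\Big(\frac{N^2}{1-|\lambda_2|}\sqrt T\,\big(B\sqrt{\gamma_T}+\gamma_T\big)\Big),
\end{equation}
where $\gamma_T$ is the maximum information gain and $1-|\lambda_2|$ is the spectral gap of the network.

This bound grows with $N$, although more agents collect more data. Its network factor multiplies the term that grows with $T$. It is also vacuous once $\gamma_T\ge\sqrt T$. This paper finds the true dependence on the horizon, the number of agents and the graph.

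\subsection{Related work}

\textit{a) Distributed Optimization:}
Besides \eqref{eq:RM}, the paper \cite{RM} gives a delayed variant with prefactor $N+N^2|\lambda_2|^c$ for stage length $c$, and a bound with no polynomial factor in $N$ for complete graphs. Neither improves as agents are added. For convex problems, Scaman et al.\ \cite{Scaman} prove lower bounds by placing the relevant information far away in the graph. We use the same principle, as do \cite{Yi,Peng} for adversarial and non-stationary bandits.

\textit{b) Cooperative Bandits:}
The closest distributed upper bound is due to Pavlovic, Salgia and Zhao \cite{DUETS}. They obtain regret $\oo^*(\sqrt{T\gamma_{NT}/N})$ per agent when all agents observe the same function and communicate through a server. Heterogeneous continuum-armed problems with a server are treated in \cite{Salgia,LZJ,FedX}. On general graphs, near-optimal bounds with heterogeneous rewards are known for finitely many arms, in the stochastic case \cite{ZhangUAI} and in the adversarial and adversarial linear cases \cite{Qiu}. In \cite{Qiu} the cost of the network necessarily grows like $\sqrt T$.

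\textit{c) Gaussian Process Bandit Optimization:}
For one agent, the bounds $\oo^*(\gamma_T\sqrt T)$ of \cite{Srinivas,CG} were improved to $\oo^*(\sqrt{T\gamma_T})$ in \cite{Valko,RIPS,LS}. Lower bounds for particular kernels appear in \cite{SBC,Iwazaki}, and the order of $\gamma_T$ was determined in \cite{Janz}. Ma and Scarlett \cite{MS} prove a lower bound for general kernels and match it for Mat\'ern kernels with $\nu<2$. For Mat\'ern kernels with $\nu\ge2$, and for the squared exponential and rational quadratic kernels, their upper and lower bounds differ by $\sqrt{\log T}$. Local polynomial methods for H\"older classes were developed in \cite{LWS}. Exact rates over those classes are studied in \cite{Paquier}, which may overlap with the single-agent Mat\'ern case of our results.

\subsection{Contributions}

\begin{itemize}
\item We replace \eqref{eq:RM} by a high-probability bound that improves with $N$ and in which the network enters additively. Each agent pays only for its mean distance to the others (Theorem~\ref{thm1}, Corollary~\ref{cor1}).
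\item We prove lower bounds on every connected graph, answering the question raised in \cite[Section V]{RM}. They determine the minimax regret up to logarithmic factors (Theorem~\ref{thm2}, Corollary~\ref{cor2}).
\item We give a second algorithm whose worst-agent regret is optimal up to a constant factor, on every graph, for the Mat\'ern, squared exponential and rational quadratic kernels (Theorem~\ref{thm3}, Corollary~\ref{cor3}). This improves on \cite{MS} already for one agent. The geometric input is a packing bound for polynomial images that does not depend on the ambient dimension (Lemma~\ref{lem:poly}).
\end{itemize}

Sections~\ref{sec:prob} and~\ref{sec:prelim} give the model and background. Sections~\ref{sec:alg} and~\ref{sec:bounds} treat general kernels, Section~\ref{sec:ext} gives the exact rates, and Section~\ref{sec:disc} lists what remains open. Proofs are in the Appendix.

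\textit{Notations:}
We write $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The symbol $\oo^*$ hides logarithmic factors. The operator $u\otimes u$ maps $v$ to $\ip{u}{v}u$, and $\preceq$ is the semidefinite order. A set is \emph{$\tau$-separated} if its pairwise distances exceed $\tau$. Lists may contain repeated entries.

\section{Problem Formulation}\label{sec:prob}

The agents $1,\dots,N$ are the vertices of a connected undirected graph $\G$. The action space $\D\subset\R^d$ is compact. Agent $i$ has an unknown function $f_i$, and the objective is $F=\frac1N\sum_if_i$. In round $t$, agent $i$ chooses $x_{i,t}\in\D$, observes
\[
y_{i,t}=f_i(x_{i,t})+\epsilon_{i,t},
\]
and may then send a message to each neighbor, to be read before round $t+1$. As in \cite{RM}, message size is not restricted. The graph and the horizon $T$ are known. The regret of agent $j$ and the network regret of \cite{RM} are
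\[
R_j(T)=\sum_{t=1}^T\Big(\max_\D F-F(x_{j,t})\Big),\qquad R(T)=\frac1N\sum_{j=1}^NR_j(T).
\]

\begin{assumption}\label{a1}
The variables $\epsilon_{i,t}$ are independent of each other and of the agents' randomization. They satisfy $\E e^{s\epsilon_{i,t}}\le e^{s^2\eta^2/2}$ for all $s\in\R$, with $\eta$ known.
\end{assumption}

\begin{assumption}\label{a2}
The kernel $k$ is known, continuous and positive semi-definite, with $k(x,x)\le1$. Each $f_i$ lies in its RKHS $\HH$ and has norm at most a known $B>0$.
\end{assumption}

Put $\Bb=B+\eta$. The graph enters through its diameter $D_\G$ and the truncated mean distances
\[
\rho_j=\frac1N\sum_{i=1}^N\big(\dist(i,j)\wedge T\big),\qquad \bar\rho=\frac1N\sum_{j=1}^N\rho_j .
\]
For $\mathcal N(0,\eta^2)$ noise with $\eta>0$, define the minimax regrets
\[
\MM=\inf\sup\E R(T),\qquad \MM^{\max}=\inf\sup\max_j\E R_j(T)\ \ge\ \MM .
\]
The infimum is over all policies, with shared randomness allowed. The supremum is over all $f_1,\dots,f_N$ satisfying Assumption~\ref{a2}. Let $\MM_1(n)$ be the minimax regret of one agent with horizon $n$.

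\section{Preliminaries: Information Gain and Single-agent Bounds}\label{sec:prelim}

Let $\phi(x)=k(x,\cdot)$, so that $f(x)=\ip{f}{\phi(x)}$ and $\|\phi(x)\|\le1$. The maximum information gain is
\[
\gamma_m=\max_{z_1,\dots,z_m\in\D}\tfrac12\ln\det\big(I+[k(z_a,z_b)]_{a,b}\big).
\]
Any other fixed regularization parameter changes $\gamma_m$ by at most a constant factor. Fischer's determinant inequality gives $\gamma_{NT}\le N\gamma_T$.

Fix a finite set $\X\subset\D$ such that every $\phi(x)$ is within $1/T$ of $\phi(\X)$. It exists by compactness. We call $k$ \emph{H\"older} if $\phi$ is H\"older continuous. In that case we take $|\X|$ polynomial in $T$. Our algorithms play in $\X$, which costs at most $B$ in total. The \emph{gap} of $x\in\X$ is $\Delta(x)=\max_\X F-F(x)\in[0,2B]$.

The \emph{standard kernels} are the following kernels on $\D=[0,1]^d$, with any fixed parameters. Each comes with a function $\Gamma$.
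\begin{center}
\begin{tabular}{ll}
\hline
Kernel & $\Gamma(n)$\\ \hline
Mat\'ern with smoothness $\nu>0$ & $n^{d/(2\nu+d)}$\\
Squared exponential, $\exp(-|x-x'|^2/(2l^2))$ & $(\ln n/\ln\ln n)^d$\\
Rational quadratic, $(1+|x-x'|^2/(2al^2))^{-a}$ & $(\ln n)^d$\\ \hline
\end{tabular}
\end{center}
We use two lower bounds of Ma and Scarlett \cite[Section 3.2 and Table 1]{MS}. There are $c>0$ and $n_0$, depending only on $k,\D,B,\eta$, such that
\begin{align}
\MM_1(n)&\ge c\sqrt{n\gamma_n/\ln n}&&\text{for non-constant continuous $k$ and $n\ge2$,}\label{eq:MS1}\\
\MM_1(n)&\ge c\sqrt{n\Gamma(n)}&&\text{for standard $k$ and $n\ge n_0$.}\label{eq:MS2}
\end{align}
The Mat\'ern case of \eqref{eq:MS2} goes back to \cite{SBC}.

\section{Algorithm}\label{sec:alg}

No agent needs to learn its own function. If all agents draw actions independently from one distribution, every linear statistic of the pooled rewards has the mean it would have if they all observed $F$. Heterogeneity then only adds a bounded amount of variance.

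Choose a root $o$ that minimizes $\rho_o$, and a breadth-first tree with depths $h_i=\dist(o,i)$. In round $t$ the root samples from a distribution $\pi_t$ on $\X$. Its instructions travel down the tree, and agent $i$ makes a fresh draw from $\pi_t$ in round $t+h_i$. In its first $h_i$ rounds it plays arbitrarily. Therefore
\begin{equation}\label{eq:transfer}
R_j(T)\le B+2B(h_j\wedge T)+\sum_{t=1}^{T-h_j}\Delta(x_{j,t+h_j}).
\end{equation}

The root gathers data by a routine $\textsc{Survey}(\pi,n,r)$. Let $S_r=\{i:h_i\le r\}$ and $n'=\lceil n/|S_r|\rceil$. A survey started after round $t_0$ sets $\pi_t=\pi$ for $n'+2r$ rounds. Each $i\in S_r$ takes its first $n'$ observations of the survey and totals the rewards at each action. At the end of round $t_0+n'+2r-h_i$ it adds the totals received from its children and sends the result to its parent. This is feasible: its own observations end by round $t_0+n'+h_i$, and its children report one round before it does. When the survey ends, the root knows
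\[
Y(x)=\frac{\text{total recorded reward at }x}{n'|S_r|},\qquad x\in\X .
\]
For a function $w$ on $\X$, write $Y[w]=\sum_xY(x)w(x)$.

\begin{algorithm}[ht]
\caption{Multi-agent phased elimination (for the root)}\label{alg1}
\begin{algorithmic}[1]
\Require integer $m\ge1$, number $g\ge\max\{1,3\gamma_m\}$, confidence $\delta\in(0,1)$
\State $\delta'\gets\delta/\log_2(2NT)$,\quad $\Lambda\gets\min\{\ln(2|\X|/\delta'),\ g\ln(2/\delta')\}$,\quad $A_1\gets\X$
\For{$\ell=1,2,\dots$ until round $T$}
\State For $s=1,\dots,m$, let $z_s$ maximize $\sigma_{s-1}^2(x)=\ip{\phi(x)}{(I+\sum_{a<s}\phi(z_a)\otimes\phi(z_a))^{-1}\phi(x)}$ over $A_\ell$
\State $\pi\gets$ uniform on the list $z_1,\dots,z_m$,\quad $V\gets\frac1m\big(I+\sum_s\phi(z_s)\otimes\phi(z_s)\big)$
\State $r_\ell\gets$ least integer $r\ge0$ with $|S_r|\ge(1-2^{-\ell})N$
\State $Y\gets\textsc{Survey}(\pi,4^\ell g\Lambda,r_\ell)$,\quad $\hat F\gets V^{-1}Y[\phi]$
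\State $A_{\ell+1}\gets\{x\in A_\ell:\hat F(x)\ge\max_{A_\ell}\hat F-2\zeta_\ell\}$, where $\zeta_\ell=16\Bb2^{-\ell}+B\sqrt{g/m}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
The statistical parts of Algorithm~\ref{alg1} are known. The estimator and the elimination scheme follow \cite{RIPS}, the greedy design follows \cite{LS}, and parallel random sampling is used in \cite{DUETS}. The growing radius $r_\ell$ gives mean distance in place of diameter: to reach accuracy $2^{-\ell}$, the root need not wait for the farthest $2^{-\ell}$ fraction of the agents.
\end{remark}

\section{Regret Bounds}\label{sec:bounds}

\begin{theorem}\label{thm1}
Under Assumptions~\ref{a1} and~\ref{a2}, on any connected graph, Algorithm~\ref{alg1} satisfies with probability at least $1-\delta$, for all agents $j$ at once,
\[
R_j(T)\le512\,\Bb\sqrt{\frac{Tg\Lambda}{N}}+4BT\sqrt{\frac gm}+516\,\Bb\,(1+\rho_j).
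\]
Hence the same bound holds for $R(T)$ with $\bar\rho$ in place of $\rho_j$.
\end{theorem}

Take $g=\max\{1,3\gamma_m\}$. The choices $m=NT$ and $m=T$ give the two parts of the next statement.

\begin{corollary}\label{cor1}
Fix $k\ne0$, $\D$, $B$ and $\eta$. If $k$ is H\"older, then with probability at least $1-\delta$,
\[
R(T)=\oo\Big(\sqrt{T\gamma_{NT}\ln(2NT/\delta)/N}+\bar\rho\Big).
\]
Without the H\"older condition, $R(T)=\oo^*\big(B\sqrt{T\gamma_T}+\gamma_T\sqrt{T/N}+\bar\rho\big)$ with the same probability.
\end{corollary}

Since $\bar\rho<N$ and $\gamma_{NT}\le N\gamma_T$, both bounds improve on \eqref{eq:RM}. The next theorem shows that both terms of the first bound are needed.

\begin{theorem}[Lower bound]\label{thm2}
Let $\kappa=\max_{x,x'\in\D}\|\phi(x)-\phi(x')\|>0$. On every connected graph:
\begin{enumerate}
\item[(a)] $\MM\ge\MM_1(NT)/N$;
\item[(b)] $\MM\ge\frac{\kappa B}{2}\frac{|U||W|}{N^2}\big(\dist(U,W)\wedge T\big)$ for all nonempty sets of agents $U,W$;
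\item[(c)] $\MM\ge\kappa B\bar\rho/(512\log_2N)$ if $N\ge2$;
\item[(d)] $\MM^{\max}\ge\kappa B(D_\G\wedge T)/8$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor2}
Let $k$ be non-constant and H\"older. There are $c,C>0$, depending only on $k,\D,B,\eta$, such that for every connected graph and all $NT\ge2$,
\[
c\bigg(\sqrt{\frac{T\gamma_{NT}}{N\ln(NT)}}+\frac{\bar\rho}{\ln(2N)}\bigg)\le\MM\le C\bigg(\sqrt{\frac{T\gamma_{NT}\ln(NT)}{N}}+\bar\rho\bigg).
\]
\end{corollary}

\section{Extension}\label{sec:ext}

Algorithm~\ref{alg1} loses a logarithm because it asks for an accurate estimate at every action. We now avoid that union bound. The following condition limits how many distinguishable actions remain after the features are rescaled by a design.

\begin{assumption}\label{a3}
There are known integers $p\ge1$ and $1\le K_1\le K_2\le\cdots$, with $K_\ell\le2^{p\ell}$, that have the following property. For every $\ell\ge1$, every $\tau\in(0,1]$ and every linear operator $Q$ on $\HH$ with $\|Q\|\le2^\ell$, each $\tau$-separated subset of
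\[
\{Q\phi(x):x\in\D,\ \|Q\phi(x)\|\le2\}
\]
has at most $K_\ell\tau^{-p}$ elements.
\end{assumption}

Lemma~\ref{lem:kernels} verifies this for the standard kernels. Let $L$ be the largest $\ell$ with $4^\ell K_\ell\le NT$, or $0$ if there is none. Let $J_\ell$ be the least power of two that is at least $2^pK_\ell$, and put $\eps_\ell=60(p+3)\Bb2^{-\ell}$. Algorithm~\ref{alg2} maintains a measure $\mu_\ell$ on $\X$, of total mass $|\mu_\ell|$. It defines
\[
V_\ell=4^{-\ell}I+\sum_z\mu_\ell(z)\,\phi(z)\otimes\phi(z),\qquad\psi_\ell=V_\ell^{-1/2}\phi .
\]

\begin{algorithm}[ht]
\caption{Multi-agent elimination with nets and halving (for the root)}\label{alg2}
\begin{algorithmic}[1]
\State $A_1\gets\X$,\quad $\mu_0\gets0$,\quad leader $b_1\gets$ any point of $\X$
\For{$\ell=1,\dots,L$}
\State List a maximal subset of $A_\ell$ that is $\frac12$-separated for the distance $\|\psi_{\ell-1}(x)-\psi_{\ell-1}(x')\|$
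\State Pad it with copies of $b_\ell$ to a list $Z_\ell$ of length $J_\ell$;\quad $\mu_\ell\gets\frac14\mu_{\ell-1}+(\text{counting measure of }Z_\ell)$
\State Partition $A_\ell$ into at most $K_\ell$ cells by Lemma~\ref{lem:cells}, applied to $\psi_\ell$
\State $Y\gets\textsc{Survey}\big(\mu_\ell/|\mu_\ell|,\ (L-\ell+1)4^\ell|\mu_\ell|,\ D_\G\big)$,\quad $\hat F\gets|\mu_\ell|V_\ell^{-1}Y[\phi]$\label{ln:reg}
\State $A_{\ell+1}\gets\{x\in A_\ell:\hat F(x)\ge\hat F(b_\ell)-2\eps_\ell\}$
\State List one maximizer of $\hat F$ from each cell that meets $A_{\ell+1}$; pad with copies of $b_\ell$ to length $J_\ell$\label{ln:cand}
\For{$s=1,\dots,\log_2J_\ell$}
\State $\pi\gets$ uniform on the current list,\quad $Y\gets\textsc{Survey}(\pi,\ s^44^\ell2^{1-s}J_\ell,\ D_\G)$
\State Keep the half of the list with the largest values of $Y(x)/\pi(x)$
\EndFor
\State $b_{\ell+1}\gets$ the remaining entry
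\EndFor
\State Let $\pi_t$ be the point mass at $b_{L+1}$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

Actions are compared with a single leader. The best action therefore survives as soon as the estimate is accurate on two cells, and each cell has bounded metric complexity. A few cells will have large errors and will retain poor actions. A classical optimal design could put much of its mass on them. A net cannot, because it has only boundedly many points in each cell.

The inner loop is a form of median elimination \cite{EMM}. Confidence levels that decrease toward the horizon are borrowed from \cite{MOSS,AO}.

\begin{theorem}\label{thm3}
Under Assumptions~\ref{a1}--\ref{a3}, on any connected graph, Algorithm~\ref{alg2} satisfies
\[
\max_j\E R_j(T)\le C_p\,\Bb\,\big(T2^{-L}+(D_\G\wedge T)\big),
\]
where $C_p$ depends only on $p$.
\end{theorem}

\begin{corollary}[Exact rates]\label{cor3}
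Let $k$ be a standard kernel. There are $c,C,n_0>0$, depending only on $k,d,B,\eta$, such that for every connected graph and all $NT\ge n_0$,
\[
c\bigg(\sqrt{\frac{T\,\Gamma(NT)}{N}}+(D_\G\wedge T)\bigg)\le\MM^{\max}\le C\bigg(\sqrt{\frac{T\,\Gamma(NT)}{N}}+(D_\G\wedge T)\bigg).
\]
In particular, $\MM_1(T)=\Theta\big(\sqrt{T\,\Gamma(T)}\big)$.
\end{corollary}

\begin{remark}
For the Mat\'ern kernel the first term is $T^{\frac{\nu+d}{2\nu+d}}N^{-\frac{\nu}{2\nu+d}}$. By Theorem~\ref{thm2}(a) and (b), the averaged regret $\MM$ has the same exact order as $\MM^{\max}$ in two cases. One is when the first term dominates. The other is when $\G$ has two sets of $\Omega(N)$ agents at distance $\Omega(D_\G)$, as do paths, rings and grids of fixed dimension.
\end{remark}

\section{Discussion and Conclusion}\label{sec:disc}

At a fixed positive noise level, agents with unrelated functions learn as fast as one learner holding all $NT$ observations of $F$. The network adds a cost that stays bounded as $T$ grows. For the standard kernels, both parts of the worst-agent regret are determined up to constants.

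Our algorithms differ in kind from those of \cite{RM}. They use a known horizon and a spanning tree in place of running consensus, and the analysis uses independence of the noise across agents. A parent sees the reward totals of each child's subtree, so we make no privacy claim. In return, each tree edge carries only $\oo(\log(2NT))$ messages in Algorithm~\ref{alg1} and $\oo(\log^2(2NT))$ in Algorithm~\ref{alg2}. We have not optimized constants or computation, and we report no experiments.

\textbf{Future work.} On general graphs, the network term of the averaged regret is determined only up to a factor $\log N$. Our upper bounds scale with $B+\eta$, so they do not give the right rates as $\eta\to0$. Time-varying graphs also remain open.

\appendix

\begin{lemma}\label{lem:survey}
Consider $\textsc{Survey}(\pi,n,r)$, conditionally on all earlier surveys. Let $F_r$ be the average of $f_i$ over $S_r$. Then $\E Y(x)=\pi(x)F_r(x)$ and $\operatorname{Var}Y(x)\le\Bb^2\pi(x)/n$. Let $w$ take values in a Hilbert space, with $\|w\|\le b$ on the support of $\pi$ and $\sum_x\pi(x)\|w(x)\|^2\le v$. Then for $u>0$, with probability at least $1-2e^{-u}$,
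\[
\|Y[w]-\E Y[w]\|\le\Bb\big(10\sqrt{vu/n}+4bu/n\big).
\]
\end{lemma}

\pf{Lemma~\ref{lem:survey}}
The quantity $Y[w]$ is the average of $\tilde n=n'|S_r|\ge n$ independent terms $yw(x)$ with $x\sim\pi$. Each agent of $S_r$ supplies equally many, which gives the mean. The variance bound follows from $\E[y^2\mid x]\le B^2+\eta^2$.

Next, $\E[e^{|y|/\Bb}\mid x]\le2e^{B/\Bb+\eta^2/(2\Bb^2)}\le2e<6$, so $\E[|y|^q\mid x]\le6\,q!\,\Bb^q$. For each integer $q\ge2$, each centered term $\xi_a$ therefore satisfies
\[
\E\|\xi_a\|^q\le2^q\cdot6\,q!\,\Bb^qvb^{q-2}=\tfrac{q!}{2}(48\Bb^2v)(2\Bb b)^{q-2}.
\]
Bernstein's inequality in Hilbert space \cite{PS}, \cite[Theorem 3.3.4]{Yur} states the following. If independent centered vectors satisfy $\sum_a\E\|\xi_a\|^q\le\frac{q!}2\Sigma H^{q-2}$ for all integers $q\ge2$, then $\Prob(\|\sum_a\xi_a\|\ge t)\le2\exp(-t^2/(2\Sigma+2Ht))$. Apply it with $\Sigma=48\tilde n\Bb^2v$, $H=2\Bb b$ and $t=\sqrt{2\Sigma u}+2Hu$, and divide by $\tilde n$.
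\done

\pf{Theorem~\ref{thm1}}
Fix a phase $\ell$ and $x\in A_\ell$. The variances $\sigma_s^2(x)$ decrease in $s$ and lie in $[0,1]$. The determinant identity of \cite{Srinivas} gives $\sum_s\ln(1+\sigma_{s-1}^2(z_s))=\ln\det(I+[k(z_a,z_b)])\le2\gamma_m$. By the greedy choice,
\begin{equation}\label{eq:design}
\|V^{-1/2}\phi(x)\|^2=m\sigma_m^2(x)\le\sum_{s=1}^m\sigma_{s-1}^2(z_s)\le\frac{2\gamma_m}{\ln2}\le g .
\end{equation}

\emph{Bias.} Lemma~\ref{lem:survey} gives $\E\hat F=F_{r_\ell}-V^{-1}F_{r_\ell}/m$. We have $\|V^{-1/2}\|\le\sqrt m$, and $|F-F_{r_\ell}|\le2B2^{-\ell}$ by the choice of $r_\ell$. With \eqref{eq:design},
\[
|\E\hat F(x)-F(x)|\le2B2^{-\ell}+B\sqrt{g/m}.
\]

\emph{Fluctuation.} We claim that $|\hat F-\E\hat F|\le14\Bb2^{-\ell}$ on $A_\ell$ with probability at least $1-\delta'$. If $\Lambda=\ln(2|\X|/\delta')$, apply Lemma~\ref{lem:survey} to $w(z)=\ip{\phi(x)}{V^{-1}\phi(z)}$ with $u=\Lambda$, and take a union bound over $x$. Here $b=v=g$ is valid, by \eqref{eq:design} and $\sum_z\pi(z)\phi(z)\otimes\phi(z)\preceq V$. Otherwise apply the lemma once to $w=\sqrt g\,V^{-1/2}\phi$ with $b=g$, $v=g^2$ and $u=\Lambda/g$. Then use \eqref{eq:design} and the Cauchy--Schwarz inequality.

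A phase completed by round $T$ has $4^\ell\ln2\le NT$, so there are at most $\log_2(2NT)$ such phases. Thus, with probability at least $1-\delta$, we have $|\hat F-F|\le\zeta_\ell$ on $A_\ell$ in all of them. On this event a maximizer of $F$ over $\X$ is never removed, and gaps in $A_{\ell+1}$ are at most $4\zeta_\ell$. In every phase that starts, including the first,
\begin{equation}\label{eq:gap}
\Delta(x)\le128\Bb2^{-\ell}+4B\sqrt{g/m}\qquad(x\in A_\ell).
\end{equation}

\emph{Summation.} Let $T_\ell$ be the number of rounds $t\le T$ that the root spends in phase $\ell$. As $|S_{r_\ell}|\ge N/2$,
\[
T_\ell\le2\cdot4^\ell g\Lambda/N+1+2(r_\ell\wedge T).
\]
Let $P(r)=1-|S_r|/N$. Then $r_\ell>r$ exactly when $2^{-\ell}<P(r)$, so
\[
\sum_\ell2^{-\ell}(r_\ell\wedge T)=\sum_{r=0}^{T-1}\ \sum_{\ell:\,2^{-\ell}<P(r)}2^{-\ell}\le2\sum_{r=0}^{T-1}P(r)=2\rho_o .
\]
Put $\theta=\sqrt{g\Lambda/(NT)}$. Phases with $2^{-\ell}\le2\theta$ contribute at most $2\theta T$ to $\sum_\ell2^{-\ell}T_\ell$. Over the other phases, $\sum2^\ell\le1/\theta$. Hence $\sum_\ell2^{-\ell}T_\ell\le4\theta T+1+4\rho_o$.

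Finally, $\dist\wedge T$ is a metric, so $h_j\wedge T\le\rho_j+\rho_o\le2\rho_j$. Substituting these bounds and \eqref{eq:gap} into \eqref{eq:transfer} proves the theorem.
\done

\pf{Theorem~\ref{thm2}}
(a) If all $f_i$ are equal, one learner can simulate the network with $NT$ queries. Its regret is $NR(T)$.

(b) Choose $x,x'$ attaining $\kappa$ and let $u=(\phi(x)-\phi(x'))/\kappa$. Then $\|u\|=1$ and $\max u-\min u\ge\kappa$. Consider two instances, one for each sign, with $f_i=\pm Bu$ for $i\in U$ and $f_i=0$ otherwise. For any action, the instantaneous regrets in the two instances sum to at least $\kappa B|U|/N$.

Run both instances with the same noise and randomization. By induction on $t$, an agent at distance at least $t$ from $U$ has the same information in both at the start of round $t$. It therefore takes the same action. So for every $j$,
\begin{equation}\label{eq:two}
\tfrac12\big(\E_+R_j(T)+\E_-R_j(T)\big)\ge\frac{\kappa B|U|}{2N}\big(\dist(U,j)\wedge T\big).
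\end{equation}
Sum over $j\in W$ and divide by $N$.

(c) We use region growing \cite{LR}. Let $s=\bar\rho/(4\log_2N)$. Pick a remaining vertex $v$, and let $U_a$ be the set of remaining vertices within distance $as$ of $v$ in $\G$. Take the least integer $a\ge0$ with $|U_{a+1}|\le2|U_a|$. Then $a\le\log_2N$. Declare $U_a$ a cluster, delete $U_{a+1}$, and repeat until no vertex remains. The clusters cover at least $N/2$ vertices and are more than $s$ apart. Each lies within $\bar\rho/4$ of its center.

Suppose all clusters have at most $N/4$ vertices. Add clusters to $U$ until $|U|\ge N/8$, and let $W$ be the union of the others. Then $|U|\le3N/8$, so $|W|\ge N/8$. Since $s\le T$, part (b) gives $\MM\ge\kappa Bs/128$, as claimed.

Otherwise let $U$ be a cluster with $|U|>N/4$ and center $v$. The triangle inequality gives $\rho_v\ge\bar\rho/2$. With $W_t=\{i:\dist(U,i)\ge t\}$,
\[
\sum_{t=1}^{N\wedge T}\frac{|W_t|}{N}=\frac1N\sum_i\big(\dist(U,i)\wedge T\big)\ge\rho_v-\frac{\bar\rho}4\ge\frac{\bar\rho}4 .
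\]
Since $\sum_{t\le N}1/t\le2\log_2N$, some $t\le T$ has $t|W_t|/N\ge\bar\rho/(8\log_2N)$. Apply (b) to $U$ and $W_t$.

(d) Take two agents at distance $D_\G$. Every agent is at distance at least $D_\G/2$ from one of them. So one of the two, say $j$, is at distance at least $D_\G/2$ from a set $U$ with $|U|\ge N/2$. Apply \eqref{eq:two}.
\done

\pf{Corollary~\ref{cor2}}
The lower bound follows from \eqref{eq:MS1} and Theorem~\ref{thm2}(a),(c). For the upper bound use Corollary~\ref{cor1} with $\delta=1/(2T)$. The failure event contributes at most $B$. Here and in Corollary~\ref{cor1}, additive constants are absorbed: $\bar\rho\ge1/2$ when $N\ge2$, and $T\gamma_T\ge\gamma_1>0$ when $N=1$.
\done

\begin{lemma}\label{lem:cells}
Let $A$ be a finite set, let $K,p\ge1$ be integers, and let $\psi:A\to\HH$ satisfy $\|\psi\|\le2$. Suppose that for $\tau\in(0,1]$, every $\tau$-separated subset of $\psi(A)$ has at most $K\tau^{-p}$ elements. Then there are a partition of $A$ into at most $K$ cells and maps $a_0,a_1,\ldots:A\to\psi(A)$ such that, with $a_{-1}=0$:
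\begin{enumerate}
\item[(i)] $a_{s-1}(x)$ is a function of $a_s(x)$, $\|a_s(x)-a_{s-1}(x)\|\le2^{1-s}$, and $a_s=\psi$ for large $s$;
\item[(ii)] on each cell, $a_s$ takes at most $5\cdot2^{(p+1)s}$ values.
\end{enumerate}
\end{lemma}

\pf{Lemma~\ref{lem:cells}}
Let $E_s$ be a maximal $2^{-s}$-separated subset of $\psi(A)$. There is $s_0$ with $E_s=\psi(A)$ for all $s\ge s_0$, and for those $s$ we set $a_s=\psi$. For $s<s_0$, let $a_s(x)$ be the point of $E_s$ nearest to $a_{s+1}(x)$, with a fixed rule for ties. This gives (i).

The partitions of $A$ into level sets of the $a_s$ are nested. So we can order $A$ in such a way that every level set is an interval. For each $s\ge0$, add weight $2^{-(p+1)s}$ to the first element of each level set of $a_s$. Each element receives weight less than $2$. The total weight is less than $\sum_sK2^{-s}=2K$, with strict inequality because $A$ is finite.

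Scan $A$ in order and close a cell as soon as its weight reaches $2$. At most $K-1$ cells are closed, and at most one is left over. Each cell has weight less than $4$. It contains the first element of every level set of $a_s$ that it meets, with at most one exception. So it meets at most $1+4\cdot2^{(p+1)s}$ of them.
\done

\begin{lemma}\label{lem:error}
Algorithm~\ref{alg2} is well defined, and $\|\psi_\ell\|\le2$ on $A_\ell$. For a cell $c$ of phase $\ell$, let $W_c=\max_{x\in c}|\hat F(x)-F(x)|$. Conditionally on the earlier phases,
\[
\E(W_c-t\eps_\ell)_+\le16\,\eps_\ell\,e^{-(L-\ell+1)t}\quad\text{for }t\ge1,\qquad\E W_c\le7\eps_\ell .
\]
\end{lemma}

\pf{Lemma~\ref{lem:error}}
We have $\|\psi_0\|\le1$, and $\|V_\ell^{-1/2}\|\le2^\ell$ for all $\ell$. Suppose that $\|\psi_{\ell-1}\|\le2$ on $A_\ell$. By Assumption~\ref{a3}, the net chosen in phase $\ell$ has at most $2^pK_\ell\le J_\ell$ points, so it can be padded. Each $x\in A_\ell$ has some $z\in Z_\ell$ with $\|\psi_{\ell-1}(x)-\psi_{\ell-1}(z)\|\le\frac12$. Since
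\[
V_\ell=\tfrac14V_{\ell-1}+\sum_{z'\in Z_\ell}\phi(z')\otimes\phi(z'),
\]
we get $\|\psi_\ell(x)-\psi_\ell(z)\|\le1$ and $\|\psi_\ell(z)\|\le1$. Thus $\|\psi_\ell\|\le2$ on $A_\ell\supseteq A_{\ell+1}$. This closes the induction and shows that Lemma~\ref{lem:cells} applies. Since $J_\ell>K_\ell$, the list in line~\ref{ln:cand} contains $b_\ell$. All its entries lie in $A_{\ell+1}$, and hence so does $b_{\ell+1}$.

Now drop the index $\ell$ from $\mu,V,\psi$ and let $\alpha=L-\ell+1$. All agents take part in the survey of line~\ref{ln:reg}, so
\[
\hat F(x)-F(x)=\ip{\psi(x)}{\xi}-4^{-\ell}\ip{\psi(x)}{V^{-1/2}F},\qquad\xi=|\mu|\big(Y[\psi]-\E Y[\psi]\big).
\]
On $A_\ell$ the second term is at most $2B2^{-\ell}$ in absolute value.

For a fixed unit vector $u$, apply Lemma~\ref{lem:survey} to $w(z)=|\mu|\ip{u}{\psi(z)}$. We may take $b=2^\ell|\mu|$. We may take $v=|\mu|$ because $\sum_z\mu(z)\psi(z)\otimes\psi(z)\preceq I$. With $n=\alpha4^\ell|\mu|$ this gives
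\begin{equation}\label{eq:incr}
\Prob\big(|\ip{u}{\xi}|>14\Bb2^{-\ell}t\big)\le2e^{-\alpha t}\qquad(t\ge1).
\end{equation}

Write $\psi(x)=\sum_{s\ge0}(a_s(x)-a_{s-1}(x))$. On the cell $c$, the $s$th increment has norm at most $2^{1-s}$ and takes at most $5\cdot2^{(p+1)s}$ values. Apply \eqref{eq:incr} to the direction of each nonzero value, with $t+(p+2)s$ in place of $t$. The total failure probability is at most $10e^{-\alpha t}\sum_se^{-s}\le16e^{-\alpha t}$. Outside the failure event,
\[
W_c\le2B2^{-\ell}+14\Bb2^{-\ell}\sum_{s\ge0}2^{1-s}\big(t+(p+2)s\big)\le2B2^{-\ell}+56(p+3)\Bb2^{-\ell}t\le t\eps_\ell .
\]
Integrating this tail bound gives the first inequality. The second follows from the case $t=1$, since $1+16/e<7$.
\done

\pf{Theorem~\ref{thm3}}
In this proof $C$ depends only on $p$. The bound $R_j(T)\le2BT$ settles the cases $L=0$ and $D_\G>T$, so we exclude them. We let all $L$ phases run, beyond round $T$ if necessary. This can only increase the sum of the gaps. All survey lengths are deterministic.

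\emph{Step 1: loss from elimination.}
Let $x^\circ$ maximize $F$ on $A_\ell$, and put $M_\ell=F(x^\circ)$. Let $W^\circ$ and $W^b$ be the values of $W_c$ for the cells containing $x^\circ$ and $b_\ell$. Both cells are determined by the earlier phases, so Lemma~\ref{lem:error} applies to them. If $x^\circ\notin A_{\ell+1}$, then
\begin{equation}\label{eq:drop}
M_\ell-F(b_\ell)\le W^\circ+W^b-2\eps_\ell .
\end{equation}
Since $b_\ell\in A_{\ell+1}$, in all cases $0\le M_\ell-M_{\ell+1}\le(W^\circ-\eps_\ell)_++(W^b-\eps_\ell)_+$. Therefore
\begin{equation}\label{eq:loss}
\E[M_1-M_{L+1}]\le32\sum_{\ell=1}^L\eps_\ell\,e^{-(L-\ell+1)}\le\frac{32\,\eps_L}{e-2}\le45\,\eps_L .
\end{equation}

\emph{Step 2: quality of the leader.}
The list in line~\ref{ln:cand} has an entry with value at least $M_\ell-2W^\circ-W^b$. If $x^\circ\in A_{\ell+1}$, take the entry from its cell. Otherwise take $b_\ell$ and use \eqref{eq:drop}.

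At halving stage $s$ the list has $J=2^{1-s}J_\ell$ entries. Condition on this list. Let $e_a$ be the error of the estimate $Y(x)/\pi(x)$ of $F(x)$ at entry $a$. Since $\pi(x)\ge1/J$, Lemma~\ref{lem:survey} gives $\E|e_a|\le\Bb2^{-\ell}s^{-2}$. If a best entry $a^*$ is dropped, each kept entry $a$ is worse than it by at most $|e_{a^*}|+|e_a|$. Averaging over the kept entries, the best value in the list falls by at most $|e_{a^*}|+\frac2J\sum_a|e_a|$. The expected fall over all stages is thus at most $3\Bb2^{-\ell}\sum_ss^{-2}\le\eps_\ell$.

Together with \eqref{eq:loss}, this gives $\E\Delta(b_{\ell+1})\le(45+21+1)\eps_\ell$. Also $\Delta(b_1)\le2B\le\eps_1$. Hence
\begin{equation}\label{eq:leader}
\E\Delta(b_\ell)\le134\,\eps_\ell\qquad(1\le\ell\le L+1).
\end{equation}

\emph{Step 3: mean gap of each survey.}
Put $U=\Delta(b_\ell)+\Delta(b_{\ell+1})+W^b+2\eps_\ell$, so that $\E U\le C\eps_\ell$. By the elimination rule, a point $x\in A_{\ell+1}$ in cell $c$ has $\Delta(x)\le U+W_c$.

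Consider a list of $J$ points of $A_{\ell+1}$ with at most $q$ entries in each cell of phase $\ell$, not counting copies of $b_\ell$ and $b_{\ell+1}$. For $t\ge1$, its mean gap is at most
\[
U+t\eps_\ell+\frac qJ\sum_c(W_c-t\eps_\ell)_+ .
\]
This holds for every outcome, however the list was selected. For fixed $q$ and $J$, Lemma~\ref{lem:error} bounds its expectation by
\begin{equation}\label{eq:spread}
C\eps_\ell\big(t+qK_\ell e^{-t}/J\big).
\end{equation}

For halving stage $s$, take $q=1$, $J=2^{1-s}J_\ell$ and $t=s$. The expected mean gap of that survey is at most $Cs\eps_\ell$.

Now consider $Z_{\ell+1}$. Lemma~\ref{lem:cells}(i) gives $\|\psi_\ell(x)-a_3(x)\|\le\frac14$, so distinct points of the net have distinct values of $a_3$. By Lemma~\ref{lem:cells}(ii), we may use \eqref{eq:spread} with $q=5\cdot8^{p+1}$, $J=J_{\ell+1}$ and $t=1$. Thus each $Z_i$ has expected mean gap at most $C\eps_i$, the case $i=1$ being trivial. The measure $\mu_\ell$ gives weight $4^{i-\ell}$ to each entry of $Z_i$, and $J_\ell\le|\mu_\ell|\le\frac43J_\ell$. So the survey in line~\ref{ln:reg} has expected mean gap at most $C\sum_{i\le\ell}4^{i-\ell}\eps_i\le C\eps_\ell$.

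\emph{Step 4: summation.}
A survey of size $n$ lasts at most $n/N+1+2D_\G$ rounds. We have $J_\ell\le CK_\ell$, $\log_2J_\ell\le p(\ell+1)$ and $\sum_ss^52^{-s}<\infty$. By Step 3, the expected sum of the gaps of any one agent's draws for phase $\ell$ is at most
\[
C\eps_\ell\Big((L-\ell+1)\frac{4^\ell K_\ell}{N}+\ell^2(1+D_\G)\Big).
\]
Since $K_\ell\le K_L$, the sum over $\ell\le L$ is at most $C\Bb(2^LK_L/N+1+D_\G)$. By the choice of $L$, $2^LK_L/N\le T2^{-L}$. By \eqref{eq:leader}, the rounds after phase $L$ contribute at most $CT\eps_L$. Now \eqref{eq:transfer} gives
\[
\E R_j(T)\le C\Bb\big(T2^{-L}+1+D_\G\big).
\]
The term $1$ is absorbed, because $D_\G\ge1$ if $N\ge2$ and $T2^{-L}\ge1$ if $N=1$.
\done

It remains to verify Assumption~\ref{a3}. The next proof counts components of slices, which is Vitushkin's method \cite{YC}. The covering bounds in \cite{YC,ZK} carry factors that depend on the ambient dimension. Here that dimension grows with the degree, so we use Gaussian slices, which avoid such factors.

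\begin{lemma}\label{lem:poly}
Let $P$ be a polynomial map of degree at most $q$, with $q\ge1$, from $\R^d$ to a real Hilbert space. For $\tau\in(0,1]$, every $\tau$-separated subset of $\{P(x):\|P(x)\|\le3\}$ has at most $C_d(q/\tau)^d$ elements, where $C_d$ depends only on $d$.
\end{lemma}

\pf{Lemma~\ref{lem:poly}}
The coefficients of $P$ span a finite-dimensional space. Let $G_1,\dots,G_{d+1}$ be standard Gaussian vectors in it and $t_1,\dots,t_{d+1}$ standard Gaussian scalars, all independent. Define
\[
\Sigma_0=\R^d,\qquad\Sigma_i=\{x\in\Sigma_{i-1}:\ip{G_i}{P(x)}+t_i=0\}.
\]
A smooth image of $\R^d$ in $\R^{d+1}$ has measure zero, so $\Sigma_{d+1}$ is almost surely empty. By Milnor's theorem \cite{Milnor}, the common zero set in $\R^d$ of polynomials of degree at most $q$ has at most $q(2q-1)^{d-1}\le(2q)^d$ connected components. These components are semialgebraic, hence path-connected. The events below are semialgebraic, hence measurable.

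Put $r=\tau/(2d+2)$ and $\beta=r/54$. Suppose $\|u\|,\|v\|\le4$ and $\|u-v\|\ge r$. The vectors $(u,1)$ and $(v,1)$ have length at most $\sqrt{17}$ and span a parallelogram of area at least $r$. Their angle $\vartheta$ is therefore at least $r/17$. So
\begin{equation}\label{eq:cut}
\Prob\big(\ip{G_i}{u}+t_i\text{ and }\ip{G_i}{v}+t_i\text{ have opposite signs}\big)=\vartheta/\pi\ge\beta .
\end{equation}

Fix a point $u_0$ of the separated set and let $O_i=\{x:\|P(x)-u_0\|\le ir\}$. Let $\mathcal E_i$ be the event that $\Sigma_i$ meets $O_i$. Let $\mathcal C_i$ be the event that some component of $\Sigma_i$ is contained in $O_{i+1}$.

On $\mathcal E_i\setminus\mathcal C_i$, some path in $\Sigma_i$ starts in $O_i$ and leaves $O_{i+1}$. Stop it when $\|P(x)-u_0\|$ first equals $(i+1)r$. The images of its endpoints have norm at most $4$ and are at least $r$ apart. By \eqref{eq:cut} and continuity, $\Sigma_{i+1}$ meets the stopped path with conditional probability at least $\beta$. Hence
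\[
\Prob(\mathcal E_i)\le\Prob(\mathcal C_i)+\beta^{-1}\Prob(\mathcal E_{i+1})\qquad(0\le i\le d).
\]
Since $\Prob(\mathcal E_0)=1$ and $\Prob(\mathcal E_{d+1})=0$, we get $1\le\beta^{-d}\sum_{i=0}^d\Prob(\mathcal C_i)$.

The sets $O_{d+1}$ belonging to different points $u_0$ are disjoint. For each $i$, the event $\mathcal C_i$ can therefore hold for at most $(2q)^d$ points at once. Summing over $u_0$, the number of points is at most $(d+1)\beta^{-d}(2q)^d$.
\done

\begin{lemma}\label{lem:kernels}
The standard kernels satisfy Assumption~\ref{a3}, with $p$ and $C$ depending only on $k$ and $d$, and with
\[
K_\ell=\lceil C2^{\ell d/\nu}\rceil,\qquad K_\ell=\lceil C(\ell/\ln(1+\ell))^d\rceil,\qquad K_\ell=\lceil C\ell^d\rceil
\]
in the Mat\'ern, squared exponential and rational quadratic cases respectively.
\end{lemma}

\pf{Lemma~\ref{lem:kernels}}
Let $\zeta=2^{-\ell}\tau/4$. Suppose $\D$ is covered by $M$ cubes, and on each of them $\phi$ is within $\zeta$ of a polynomial map $P$ of degree at most $q$, where $q\ge1$. Then $\|Q\phi-QP\|\le\tau/4$ on that cube. Points whose images under $Q\phi$ are $\tau$-separated and of norm at most $2$ have images under $QP$ that are $\tau/2$-separated and of norm at most $3$. By Lemma~\ref{lem:poly}, the number of points in Assumption~\ref{a3} is at most
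\begin{equation}\label{eq:count}
C_dM(2q/\tau)^d .
\end{equation}

Write $k(x,x')=\E e^{\mathrm i\omega\cdot(x-x')}$, where $\omega$ has the spectral distribution of $k$. We may identify $\phi(x)$ with the function $e^{\mathrm i\omega\cdot x}$ in the complex $L^2$ space of this distribution, viewed as a real Hilbert space. It is enough to construct $P$ in that space, because orthogonal projection onto $\HH$ preserves polynomials and does not increase errors. On a cube of diameter $h$, the Taylor polynomial of degree $q$ in $x$ about the center approximates $e^{\mathrm i\omega\cdot x}$ to within $(h|\omega|)^{q+1}/(q+1)!$.

\emph{Mat\'ern.} The spectral density is at most $C|\omega|^{-2\nu-d}$. Take $q=\lceil\nu\rceil$. Use the Taylor polynomial for $|\omega|\le1/h$, and zero otherwise. The squared error is at most
\[
Ch^{2q+2}\int_0^{1/h}s^{2q+1-2\nu}\,ds+C\int_{1/h}^\infty s^{-2\nu-1}\,ds\le Ch^{2\nu}.
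\]
So $M\le C\zeta^{-d/\nu}$ cubes suffice, and \eqref{eq:count} is at most $C2^{\ell d/\nu}\tau^{-d-d/\nu}$.

For the other two kernels put $u=\ln(1/\zeta)$, and note that $\ell\ln2\le u\le3\ell/\tau$.

\emph{Squared exponential.} Here $\omega$ is Gaussian, so $\E|\omega|^{2n}\le C^nn!$. With $M=1$, the squared error is at most $C^{q+1}/(q+1)!$. By Stirling's formula this is at most $\zeta^2$ for some $q\le Cu/\ln(1+u)\le C\ell/(\tau\ln(1+\ell))$. So \eqref{eq:count} is at most $C(\ell/\ln(1+\ell))^d\tau^{-2d}$.

\emph{Rational quadratic.} Here $\omega$ is a Gaussian vector times the square root of an independent Gamma variable, so $\E|\omega|^{2n}\le C^n(n!)^2$. For a small constant $h$, the squared error is at most $4^{-q-1}$. Thus $M\le C$ and $q\le Cu$ suffice, and \eqref{eq:count} is at most $C\ell^d\tau^{-2d}$.

In each case $K_\ell$ is nondecreasing. Choose the integer $p$ at least as large as the exponent of $1/\tau$, and large enough that $K_\ell\le2^{p\ell}$ for all $\ell\ge1$.
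\done

\pf{Corollary~\ref{cor3}}
The lower bound follows from \eqref{eq:MS2} and Theorem~\ref{thm2}(a),(d). For the upper bound, the definition of $L$ gives $4^{L+1}K_{L+1}>NT$. In the Mat\'ern case, Lemma~\ref{lem:kernels} then gives $2^{-L}\le C(NT)^{-\nu/(2\nu+d)}$. In the other two cases $L\le\log_4(NT)$, so $K_{L+1}\le C\,\Gamma(NT)$, while $2^{-L}\le2\sqrt{K_{L+1}/(NT)}$. In all three cases $T2^{-L}\le C\sqrt{T\,\Gamma(NT)/N}$. Theorem~\ref{thm3} finishes the proof.
\done

\end{document}
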